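# ORDERS OF PROJECTION FOR WHICH A K-MAPPING HAS A FIXED POINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study K-mappings generated by the projections onto $m\ge3$ closed convex sets that need not intersect, where each set may be used repeatedly and in any order. For a class of periodic schedules containing all those with weights in $(0,1)$ and all unrelaxed ones, we characterize the possible sets of schedules whose K-mapping has a fixed point. Every such set occurs for closed affine subspaces of $\ell^2$. In particular, convergence or divergence of unrelaxed projections onto three affine subspaces can be prescribed independently for each primitive cyclic order. For unrelaxed projections in a recurrent order, we show that the possible sets of orders with bounded orbits are exactly the traces of countable unions of subshifts, and that all of them occur for convex sets in $\mathbb R^3$.

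*Mathematics Subject Classification:* 47H09, 47H10, 37B10, 90C25.

*Key words and phrases:* K-mapping, Inconsistent feasibility problem, Control sequence, Affine subspace, Viscosity approximation.

## 1. Introduction

In what follows, $H$ is a real Hilbert space, $m\ge3$, and $C_1,\dots,C_m$ are nonempty closed convex subsets of $H$ with metric projections $P_1,\dots,P_m$. We write $\mathrm{Fix}(T)$ for the fixed point set of a mapping $T$.

In 2009, Kangtunyakarn and Suantai [11] attached to nonexpansive mappings $T_1,\dots,T_N$ and weights $\lambda_1,\dots,\lambda_N\in(0,1]$ the *K-mapping*
$$K=S_N\cdots S_1,\qquad S_j=(1-\lambda_j)I+\lambda_jT_j. \tag{1.1}$$
They proved that $\mathrm{Fix}(K)=\bigcap_j\mathrm{Fix}(T_j)$ if this intersection is nonempty and $\lambda_j<1$ for $j<N$.

Farid and Kazmi [9] used K-mappings in a viscosity method for split generalized equilibrium, variational inequality and fixed point problems. With constant weights and only the fixed point problem present, their method reads
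$$x_{n+1}=\alpha_n\gamma f(Kx_n)+\beta_nx_n+((1-\beta_n)I-\alpha_nD)Kx_n. \tag{1.2}$$
Here $f$ is a contraction with constant $\alpha$, the bounded self-adjoint operator $D$ is strongly positive with constant $\bar\gamma$, and $0<\gamma<\bar\gamma/\alpha<\gamma+1/\alpha$. The numbers $\alpha_n,\beta_n\in(0,1)$ satisfy $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $0<\liminf\beta_n\le\limsup\beta_n<1$. By [9, Theorem 3.1], under the above hypotheses on the $T_j$ and $\lambda_j$, the sequence (1.2) converges strongly to a common fixed point.

Thus, for a consistent problem, it does not matter how the mappings are listed or how often each appears. We ask what is left of this freedom without consistency:

*Given the sets $C_i$, consider all the lists of projections whose K-mapping has a fixed point. Which collections of lists arise in this way?*

De Pierro [8] observed that a noncyclic permutation of the factors can destroy the fixed points; see also [5, Remark 4.9]. Baillon, Combettes and Cominetti [3] gave examples in which existence depends on a common weight $\lambda$. The closest result is due to Komisarski and Paszkiewicz [12]. For the single order $1,2,\dots,m$ and $\dim H\ge3$, they proved that the possible sets of common weights $\lambda\in[0,1]$ giving a fixed point are the $F_\sigma$ sets containing $0$. Their convex sets have curved boundaries.

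For affine subspaces of a Euclidean space, every order gives bounded orbits, by Aharoni, Duchet and Wajnryb [1] and Meshulam [13]. Recently, Bauschke and Tung [6] extended this to Hilbert space under a regularity assumption that cannot simply be dropped. Reem and Censor [15] gave convex examples with unbounded orbits for orders that are not almost cyclic. To our knowledge, the relations among all the orders for one family have not been determined.

We answer the question for all periodic orders and all admissible weights at once (Theorem 3.1). Apart from an $F_\sigma$ condition, the only relations come from rotating or repeating a list and from lists that use just two sets. Every pattern allowed by these relations occurs for affine subspaces. For instance, there are three closed affine subspaces of $\ell^2$ such that $P_3(P_2P_1)^n$ has a fixed point exactly when $n$ is prime. We then answer the corresponding question for unrelaxed projections in recurrent orders (Theorem 3.2).

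The proof of Theorem 3.1 treats a weight as the probability of retaining a symbol, as in the deletion channels of [10]. We show that a schedule with at least three indices can be recovered from the resulting process, even after runs of equal symbols are merged. We then build affine subspaces whose fixed point measures a given statistic of that process. These are assembled by an infinite product, a device also used in [3, Example 2.6]. The proof of Theorem 3.2 combines the lifting of a planar configuration, as in [7, 12], with a coding by discs modelled on open billiards [14].

## 2. Preliminaries

This section fixes the terminology and collects the auxiliary facts.

**Definition 2.1.** A *schedule* is a list $w=((i_1,\lambda_1),\dots,(i_N,\lambda_N))$, extended periodically to all $j\in\mathbb Z$, such that $i_j\in\{1,\dots,m\}$, $i_j\ne i_{j+1}$ and $0<\lambda_j\le1$ for all $j$. It is *unrelaxed* if all weights equal $1$. We denote by $K_w$ the mapping (1.1) with $T_j=P_{i_j}$, and call $w$ *solvable* if $\mathrm{Fix}(K_w)\neq\emptyset$. Equivalently, there is a *cycle*, that is, an $N$-periodic sequence with $x_j=S_jx_{j-1}$.

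Requiring $i_j\ne i_{j+1}$ is a normalization, since two successive relaxed projections onto one set form a single relaxed projection.

**Assumption 2.2.** *Either $w$ uses only two indices, or the following holds: whenever $a<b$, $\lambda_a=\lambda_b=1$ and $i_a,\dots,i_b$ take only two values, we have $\lambda_j=1$ for $a<j<b$.*

Such schedules are called *admissible*. They include the unrelaxed schedules, and the schedules with $\lambda_j<1$ for $j<N$ used in [9, 11]. Remark 3.7 shows why a restriction is needed.

The set $\mathcal W$ of admissible schedules is topologized as a subspace of the disjoint union of the cubes $(0,1]^N$, one for each index word. Admissibility depends only on the word and on which weights equal $1$. Hence $\mathcal W$ is $\sigma$-compact.

**Definition 2.3.** Two schedules are *equivalent* if their periodic extensions differ by a translation of $\mathbb Z$, or if both use the same two indices and no others.

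**Definition 2.4.** Let $\Sigma$ be the compact space of sequences $(a_0,a_1,\dots)$ in $\{1,\dots,m\}$ with $a_k\ne a_{k+1}$, and let $\sigma$ be the shift, which deletes $a_0$. A *subshift* is a closed set $X\subseteq\Sigma$ with $\sigma X\subseteq X$. A sequence $\omega\in\Sigma$ is

(i) *recurrent*, if $\sigma^{k_r}\omega\to\omega$ for some $k_r\to\infty$;

(ii) *stable*, if the orbit $x_{k+1}=P_{\omega_k}x_k$ is bounded for one, and hence every, $x_0$.

The set $\mathcal R$ of recurrent sequences contains all periodic sequences and almost every path of every stationary process in $\Sigma$.

**Lemma 2.5.** [2, 4]. *Let $K:H\to H$ be nonexpansive.*

(i) *If $x_n\rightharpoonup x$ and $x_n-Kx_n\to0$, then $Kx=x$.*

(ii) *$\mathrm{Fix}(K)\ne\emptyset$ if and only if the orbits $\{K^nx\}$ are bounded.*

(iii) *A finite composite of averaged mappings, such as $K_w$, is averaged. If the factors have a common fixed point, the fixed points of the composite are their common fixed points.*

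(iv) *Let $K$ be averaged. If $\mathrm{Fix}(K)=\emptyset$, then $\|K^nx\|\to\infty$. If $K$ is affine and $\mathrm{Fix}(K)\ne\emptyset$, then $K^nx\to P_{\mathrm{Fix}(K)}x$ strongly.*

**Lemma 2.6.** [16]. *Let $\{x_n\}$, $\{l_n\}$ be bounded, with $x_{n+1}=\beta_nx_n+(1-\beta_n)l_n$ and $\beta_n$ as in (1.2). If $\limsup(\|l_{n+1}-l_n\|-\|x_{n+1}-x_n\|)\le0$, then $l_n-x_n\to0$.*

The next two facts are versions of classical ones. We include proofs for general schedules.

**Lemma 2.7.** *For affine subspaces of a finite-dimensional space, every schedule is solvable.*

*Proof.* Let $M$ be the intersection of the direction spaces of the sets used by $w$. Then $K_w$ maps $M^\perp$ into itself. By Lemma 2.5(iii), its linear part $L$ fixes no nonzero vector of $M^\perp$. So $I-L$ is invertible on $M^\perp$. □

**Lemma 2.8.** *A schedule using only the indices $1,2$ is solvable if and only if the distance between $C_1$ and $C_2$ is attained.*

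*Proof.* Let $v$ be the element of least norm in $\overline{C_2-C_1}$, so that $\langle v,c_2-c_1\rangle\ge\|v\|^2$ for $c_i\in C_i$. Put $q_j=0$ if $i_j=1$ and $q_j=v$ if $i_j=2$. The recursion $y_j=(1-\lambda_j)y_{j-1}+\lambda_jq_j$ has a periodic solution in the segment $[0,v]$. If $v=c_2-c_1$, then $(c_1+y_j)$ is a cycle.

Conversely, let $(x_j)$ be a cycle and $p_j=P_{i_j}x_{j-1}$. Sum the inequalities $\langle x_j-x_{j-1},p_j-c_{i_j}\rangle\le0$ over a period and let $c_2-c_1\to v$. This gives
$$\sum_j\langle x_j-x_{j-1},p_j-q_j\rangle\le0.$$
Next, $y_j-y_{j-1}=t_jv$, where $\sum t_j=0$, $t_j\le0$ if $i_j=1$, and $t_j\ge0$ if $i_j=2$. Also $\langle v,p_j-q_j\rangle\ge\langle v,p_k-q_k\rangle$ when $i_j=2$ and $i_k=1$. Hence $\sum_j\langle y_j-y_{j-1},p_j-q_j\rangle\ge0$.

With $z_j=x_j-y_j$ we have $p_j-q_j=z_{j-1}+(z_j-z_{j-1})/\lambda_j$. Therefore
$$0\ge\sum_j\langle z_j-z_{j-1},p_j-q_j\rangle=\sum_j\Big(\frac1{\lambda_j}-\frac12\Big)\|z_j-z_{j-1}\|^2.$$
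Thus $p_j-q_j$ is constant, and $v\in C_2-C_1$. □

## 3. Main Results

We treat periodic schedules first, then recurrent orders, and end with some consequences.

**Theorem 3.1.** *Let $m\ge3$ and let $E$ be a subset of the space $\mathcal W$ of admissible schedules. The following are equivalent:*

(a) *$E=\{w\in\mathcal W:\mathrm{Fix}(K_w)\ne\emptyset\}$ for some nonempty closed convex subsets $C_1,\dots,C_m$ of a Hilbert space;*

(b) *the same holds for some closed affine subspaces $C_1,\dots,C_m$ of $\ell^2$;*

(c) *$E$ is an $F_\sigma$ subset of $\mathcal W$ and a union of equivalence classes.*

*Proof.* Clearly (b) implies (a). The rest of the proof consists of six claims.

**Claim 1.** (a) implies (c).

Suppose that $w_n\to w$ and $K_{w_n}x_n=x_n$ with $\|x_n\|\le R$. Since $K_{w_n}\to K_w$ uniformly on bounded sets, Lemma 2.5(i) gives a fixed point of $K_w$ of norm at most $R$. Taking $R=1,2,\dots$ shows that $E$ is $F_\sigma$; compare [12, Proposition 2].

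Translating a schedule translates its cycles. If $w$ and $w'$ have the same periodic extension, then $K_w$ and $K_{w'}$ have a common power, and Lemma 2.5(ii) applies. Lemma 2.8 covers schedules with two indices.

**Claim 2.** There is a continuous map $w\mapsto\nu_w$ from $\mathcal W$ to the ergodic $\sigma$-invariant probability measures on $\Sigma$ which is constant on equivalence classes and satisfies (3.2) below.

The space $\mathcal P$ of probability measures on $\Sigma$ carries the weak* topology. Put $\Sigma_i=\{a:a_0=i\}$, and let $\chi_i$ denote restriction of measures to $\Sigma_i$. Define $e_i:\Sigma\to\Sigma$ by $e_ia=a$ on $\Sigma_i$ and $e_ia=(i,a_0,a_1,\dots)$ elsewhere. Both $e_i$ and $\sigma$ act on measures by push-forward.

Mark each $k\in\mathbb Z$ independently with probability $\lambda_k$. Read the indices $i_k$ of the marked $k\le j$ in decreasing order of $k$, and merge each run of equal indices into one. This almost surely gives an element of $\Sigma$, whose law we call $\pi_j$. Conditioning on whether $j$ is marked, we obtain
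$$\pi_j=(1-\lambda_j)\pi_{j-1}+\lambda_j\rho_j,\qquad \rho_j:=e_{i_j}\pi_{j-1}. \tag{3.1}$$
By iterating (3.1) around a period, the $\pi_j$ and the $\rho_j$ span the same space $M_w$. Since $\rho_j$ is carried by $\Sigma_{i_j}$, this space is invariant under each $\chi_i$.

Consider the Markov chain on $\mathbb Z/N\mathbb Z$ that jumps from $j$ to the largest marked $k<j$ with $i_k\ne i_j$. Its sequence of indices, started at $j$, has law $\rho_j$. The chain is irreducible, because it jumps from $j$ to $j-1$ with positive probability. Its transition probabilities are continuous in the weights.

Let $(\theta_j)$ be its stationary distribution and put $\nu_w=\sum_j\theta_j\rho_j$. This measure is ergodic and depends continuously on $w$. The Cesàro means of $\sigma^n\rho_j$ tend to $\nu_w$, so $\nu_w$ is the only invariant probability measure in $M_w$. Hence it depends only on the periodic extension up to translation. For two indices, it is the uniform measure on the two alternating sequences. Thus it is constant on equivalence classes.

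Put $\tau_j=\lambda_j(I-\chi_{i_j})\pi_{j-1}$, a positive measure of mass at least $\lambda_j\lambda_{j-1}$. By (3.1), $\pi_j-\pi_{j-1}=e_{i_j}\tau_j-\tau_j$. Summing over a period gives
$$\sum_j\chi_{i_j}(\pi_j-\pi_{j-1})=\sum_je_{i_j}\tau_j=\sum_j\tau_j=\sigma\sum_je_{i_j}\tau_j.$$
This measure is therefore an invariant element of $M_w$. Consequently
$$\sum_{j=1}^N\chi_{i_j}(\pi_j-\pi_{j-1})=\ell(w)\,\nu_w, \tag{3.2}$$
where the total mass $\ell(w)$ is positive and continuous in $w$.

**Claim 3.** If $w,w'\in\mathcal W$ are inequivalent, then $\nu_w\ne\nu_{w'}$.

We have $\nu_w(\Sigma_i)>0$ exactly when $i$ occurs in $w$. So we may assume that both schedules use at least three indices. Shorten them to their least periods $N,N'$, and let $V$ be the disjoint union of $\mathbb Z/N\mathbb Z$ and $\mathbb Z/N'\mathbb Z$. Each $j\in V$ is then determined by the sequence $(i_{j+n},\lambda_{j+n})_{n\in\mathbb Z}$.

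Let $(v_j)$ be the standard basis of $\mathbb R^V$. Define $\Phi v_j=\pi_j$ and $Z=\ker\Phi$. It suffices to prove that $Z=\{0\}$, since then $M_w\cap M_{w'}=\{0\}$.

*Step 1: operators preserving $Z$.* Put
$$s_j=1/\lambda_j,\qquad r_j=s_jv_j+(1-s_j)v_{j-1}.$$
The $r_j$ form a basis, because $\prod s_j>\prod(s_j-1)$ on each of the two components of $V$. Also $\Phi r_j=\rho_j$. Let $R_i=\mathrm{span}\{r_j:i_j=i\}$ and $Z_i=Z\cap R_i$. Since the sets $\Sigma_i$ are disjoint, $Z=\bigoplus_iZ_i$.

Let $V_i$ be the union of the disjoint pairs $\{j-1,j\}$ with $i_j=i$. A position $j$ lies in exactly two of these sets, namely $V_{i_j}$ and $V_{i_{j+1}}$. Let $L_i=\mathbb R^{V_i}$, with coordinate projection $p_i$. Define $A_i$ by $A_iv_{j-1}=A_iv_j=r_j$ when $i_j=i$, and $A_iv_k=0$ for $k\notin V_i$. By (3.1),
$$\Phi A_i=e_i\Phi\quad\text{on }L_i. \tag{3.3}$$

We have $L_i=R_i\oplus L_i'$, where $L_i'=L_i\cap\bigoplus_{l\ne i}R_l$, and so $\dim L_i'=\dim R_i$. For $y\in L_i'$, the measure $\Phi y$ vanishes on $\Sigma_i$, whence $\Phi y=\sigma e_i\Phi y=\sigma\Phi A_iy$. Thus $Z$ contains the preimage of $Z_i$ under $A_i:L_i'\to R_i$. That preimage has dimension at least $\dim Z_i$. Hence $\dim(Z\cap L_i)\ge2\dim Z_i$.

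Call $J\subseteq V$ a *base* if the coordinates indexed by $J$ form a basis of the dual of $Z$. An element of $Z\cap L_i$ is determined by its coordinates in $J\cap V_i$. Therefore
$$2\dim Z\le\sum_i\dim(Z\cap L_i)\le\sum_i|J\cap V_i|=2|J|=2\dim Z.$$
It follows that $\dim(Z\cap L_i)=|J\cap V_i|$ for every $i$ and every base $J$.

For a given $i$, extend a maximal independent set of coordinates in $V_i$ to a base. For this base, $|J\cap V_i|=\dim p_iZ$. Thus $p_iZ=Z\cap L_i$. By (3.3), both $p_i$ and $A_i=A_ip_i$ belong to the algebra
$$\mathcal B=\{B\in\mathrm{End}(\mathbb R^V):BZ\subseteq Z\}.$$

*Step 2: recovering the weights.* Write $j\approx k$ if every diagonal member of $\mathcal B$ has the same entry at $j$ and at $k$. The coordinate projection $p_X$ of each class $X$ belongs to $\mathcal B$. Call $j$ a *cut* if $j-1\not\approx j$.

If $i_{j-1}\ne i_{j+1}$, then $j$ is a cut, since $V_{i_{j-1}}$ contains $j-1$ but not $j$. In particular, each component of $V$ has a cut.

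Put $A_i'=\sum_Xp_XA_ip_X$ and $A_i''=A_i-A_i'$, both in $\mathcal B$. On the plane spanned by $v_{j-1},v_j$, where $i_j=i$, we have $A_i''=0$ if $j$ is not a cut. If $j$ is a cut, then on this plane
$$A_i'=\begin{pmatrix}1-s_j&0\\0&s_j\end{pmatrix},\qquad A_i''=\begin{pmatrix}0&1-s_j\\s_j&0\end{pmatrix}. \tag{3.4}$$

Let $t_j=s_j-1$ at cuts and $t_j=0$ elsewhere. For a polynomial $q$, the operator $\sum_i(A_i'')^2q(A_i')$ is diagonal, with $j$-th entry
$$-t_js_j\,q(s_j)-t_{j+1}s_{j+1}\,q(1-s_{j+1}).$$
The values of $q$ can be prescribed independently at the numbers $s_j\ge1$ and at the numbers $1-s_j\le0$. Hence $\mathrm{diag}(t_j)$ and $\mathrm{diag}(t_{j+1})$ belong to $\mathcal B$.

It follows that if $t_j>0$, then $j-1$ and $j+1$ are cuts. Indeed, $j\approx j+1$ would give $t_{j+1}=t_j>0$, although $t$ vanishes off the cuts. Similarly, $j-2\approx j-1$ would give $t_{j-1}=t_j>0$.

Now suppose that $j$ is not a cut, and let $a<j<b$ be the nearest cuts in the periodic extension. Then $i_{k-1}=i_{k+1}$ for $a<k<b$, so $i_a,\dots,i_b$ take only two values. By the previous paragraph, $t_a=t_b=0$, that is, $\lambda_a=\lambda_b=1$. Assumption 2.2 gives $\lambda_j=1$. Thus $t_j=s_j-1$ for all $j$, and both $\mathrm{diag}(s_j)$ and $\mathrm{diag}(s_{j+1})$ lie in $\mathcal B$.

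*Step 3: recovering the order.* We have
$$\sum_iA_iv_j=(1-s_j)v_{j-1}+(s_j+1-s_{j+1})v_j+s_{j+1}v_{j+1}.$$
Choose $q$ equal to $1$ at all $s_j$ and to $0$ at all $1-s_j$. By (3.4), and because $s_j=1$ off the cuts, $\sum_iA_i''q(A_i')$ maps each $v_j$ to $(1-s_j)v_{j-1}$. Subtract this operator and the diagonal term from $\sum_iA_i$, and multiply on the left by $\mathrm{diag}(1/s_j)$. We find that the permutation $v_j\mapsto v_{j+1}$ belongs to $\mathcal B$. So does its inverse, which is one of its powers.

Consequently $j\approx k$ implies $j+n\approx k+n$ for all $n$. Then
$$s_{j+n}=s_{k+n},\qquad\{i_{j+n},i_{j+n+1}\}=\{i_{k+n},i_{k+n+1}\}\qquad(n\in\mathbb Z).$$
Choose $n$ with $i_{j+n-1}\ne i_{j+n+1}$. Intersecting two consecutive pairs gives $i_{j+n}=i_{k+n}$, and this equality propagates to all $n$. Hence $j=k$.

Thus every diagonal matrix preserves $Z$, so $Z$ is spanned by some of the $v_j$. Since $\Phi v_j\ne0$ for all $j$, we conclude that $Z=\{0\}$.

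For the next claim, a *test system* consists of a finite-dimensional real Euclidean space $X$, vectors $a_i,b_i\in X$, and orthogonal projections $Q_i$ with $\ker Q_i\cap\ker Q_l=\{0\}$ for $i\ne l$. By Lemma 2.5(iii), for every schedule the recursion
$$\xi_j=\xi_{j-1}+\lambda_jQ_{i_j}(b_{i_j}-\xi_{j-1}) \tag{3.5}$$
has exactly one $N$-periodic solution. The *output* of the system is
$$\Psi(w)=\sum_{j=1}^N\langle a_{i_j},\xi_j-\xi_{j-1}\rangle. \tag{3.6}$$
Direct sums and scaling show that the functions $\Psi/\ell$ form a linear space $\mathcal F$ of continuous functions on $\mathcal W$.

**Claim 4.** If $\mathcal K\subseteq\mathcal W$ is compact and $G:\mathcal P\to\mathbb R$ is continuous, then $w\mapsto G(\nu_w)$ is a uniform limit on $\mathcal K$ of members of $\mathcal F$.

Let $\kappa$ be a finite signed measure on $\mathcal K$ that annihilates $\mathcal F$. By the Hahn–Banach theorem, it suffices to prove that $\int G(\nu_w)\,d\kappa=0$. We first show that
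$$\int_{\mathcal K}\Big(\int_\Sigma c\,d\nu_w\Big)d\kappa(w)=0 \tag{3.7}$$
whenever $c$ depends only on the first $k$ symbols.

The operators $e_i$ and $\chi_i$ act on signed measures on the initial words of length $k$, which form a Euclidean space. Let $X$ be the subspace of measures of mass zero, and fix a probability measure $o$ on these words. Take $Q_i=I-e_i$ on $X$, take $b_i=e_io-o$, and let $a_i$ represent the functional $x\mapsto\int c\,d(\chi_ix)$.

By (3.1), the marginals of $\pi_j$, minus $o$, solve (3.5). By (3.2), the sum (3.6) equals $\ell(w)\int c\,d\nu_w$. However, these $Q_i$ need not be orthogonal projections. We pass to orthogonal ones by analytic continuation.

Let $X_r\subseteq X$ consist of the measures whose marginal on the first $r$ symbols vanishes, so that $X_0=X$ and $X_k=\{0\}$. Put $Y_r=X_r\ominus X_{r+1}$. We have $e_iX_0\subseteq X_1$. For $1\le r<k$, the operator $\chi_i$ preserves $Y_r$, and $e_i-\chi_i=e_i(I-\chi_i)$ maps $X_r$ into $X_{r+1}$.

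Define $\Delta_i=0$ on $Y_0$ and $\Delta_i=\chi_i$ on $X_1$. These are orthogonal projections with $\Delta_i\Delta_l=0$ for $i\ne l$. Let $\Lambda$ act as multiplication by $t^r$ on $Y_r$. Since $e_i-\Delta_i$ maps $Y_r$ into $X_{r+1}$, the idempotents $F_i=\Lambda e_i\Lambda^{-1}$ tend to $\Delta_i$ as $t\downarrow0$.

The operators $O_i=F_i\Delta_i+(I-F_i)(I-\Delta_i)$ tend to $I$ and satisfy $O_i\Delta_i=F_iO_i$. For small $t$, write $O_i=\exp\Omega_i$ with real operators $\Omega_i\to0$. On the complexification of $X$, put
$$\Omega_i(z)=\tfrac12(\Omega_i-\Omega_i^{\top})+\tfrac z2(\Omega_i+\Omega_i^{\top}),\qquad F_i(z)=\exp(\Omega_i(z))\,\Delta_i\exp(-\Omega_i(z)).$$
Then $F_i(1)=F_i$. For purely imaginary $z$, the operator $\Omega_i(z)$ is skew-Hermitian, so $F_i(z)$ is an orthogonal projection.

The product $\prod_j((1-\lambda_j)I+\lambda_j\Delta_{i_j})$ has norm at most $1-\min_j\lambda_j$. Since $\mathcal K$ is compact, we can fix $t$ so small that
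$$\Big\|\prod_{j=N}^{1}\big((1-\lambda_j)I+\lambda_jF_{i_j}(z)\big)\Big\|<1,\qquad\|F_i(z)F_l(z)\|<1$$
for all $w\in\mathcal K$, $|z|\le2$ and $i\ne l$.

Define $\Psi_z(w)$ by (3.5) and (3.6), with $Q_i=I-F_i(z)$, the vectors $\Lambda b_i$, and the complex-linear extensions of the functionals $\langle a_i,\Lambda^{-1}\cdot\rangle$. This function is jointly continuous, and holomorphic in $|z|<2$.

For imaginary $z$, regard the complexification as a real Euclidean space. The real and imaginary parts of $\Psi_z$ are then outputs of test systems, so $\int\Psi_z/\ell\,d\kappa=0$. By the identity theorem, this also holds at $z=1$. There, conjugation by $\Lambda$ gives $\Psi_1(w)=\ell(w)\int c\,d\nu_w$. This proves (3.7).

By density, (3.7) holds for all continuous $c$. Apply it to
$$c_n(a)=G\Big(\frac1n\sum_{r<n}\delta_{\sigma^ra}\Big).$$
As $\nu_w$ is ergodic, Birkhoff's theorem gives $\int c_n\,d\nu_w\to G(\nu_w)$ for every $w$. Dominated convergence completes the proof of the claim.

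**Claim 5.** Let $\mathcal K$ and $G$ be as in Claim 4, and let $\eta>0$. There are affine subspaces $C_i$ of a finite-dimensional space $Y\oplus\mathbb R$, with $\mathrm{dist}(0,C_i)\le\eta$, such that for every $w\in\mathcal K$ the mapping $K_w$ has exactly one fixed point, and this point is within $\eta$ of $(0,G(\nu_w))$.

Choose a test system with $|\Psi(w)/\ell(w)-G(\nu_w)|<\eta/3$ on $\mathcal K$. Replacing $a_i,b_i$ by $Q_ia_i,Q_ib_i$ does not change $\Psi$, so assume that $a_i,b_i\in\mathrm{ran}\,Q_i$. Let $\Psi^0$ be the output obtained on replacing each $b_i$ by $a_i$. Fix $\theta>0$ so small that, on $\mathcal K$,
$$\ell+\theta^2\Psi^0>0,\qquad\Big|\frac{\Psi}{\ell+\theta^2\Psi^0}-\frac\Psi\ell\Big|<\frac\eta3.$$

Let $\mathbf 1_1,\dots,\mathbf 1_m$ be the standard basis of $\mathbb R^m$. Put
$$Y=X\oplus\mathbb R^m,\quad\hat Q_i=Q_i\oplus I,\quad u_i=(\theta a_i,\mathbf 1_i),\quad o_i=(-b_i/\theta,0).$$
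For $\varepsilon>0$, define
$$C_i=\{(y,h)\in Y\oplus\mathbb R:\hat Q_iy=\varepsilon(hu_i+o_i)\}.$$
This affine subspace contains $(\varepsilon o_i,0)$. Its normal vectors are $(n,-\varepsilon\langle u_i,n\rangle)$ with $n\in\mathrm{ran}\,\hat Q_i$.

The relation $x_j=S_jx_{j-1}$ means that $x_j-x_{j-1}$ is normal to $C_{i_j}$ and that $x_{j-1}+(x_j-x_{j-1})/\lambda_j\in C_{i_j}$. Write $x_j=(\varepsilon y_j,h_j)$ and $g_j=\langle u_{i_j},y_j-y_{j-1}\rangle$. An $N$-periodic sequence is then a cycle if and only if
$$\begin{aligned}
\hat Q_{i_j}y_{j-1}+(y_j-y_{j-1})/\lambda_j&=(h_{j-1}-\varepsilon^2g_j/\lambda_j)\,u_{i_j}+o_{i_j}&&(1\le j\le N),\\
h_j-h_{j-1}&=-\varepsilon^2g_j&&(1\le j<N),\\
g_1+\dots+g_N&=0.
\end{aligned} \tag{3.8}$$
This is a square linear system whose coefficients are continuous in $(w,\varepsilon)$, including at $\varepsilon=0$.

At $\varepsilon=0$, all $h_j$ have a common value $h$. The $X$-component of $y_j$ solves (3.5) with $h\theta a_i-b_i/\theta$ in place of $b_i$. By (3.1), its $\mathbb R^m$-component is $h\,(\pi_j(\Sigma_i))_{i\le m}$. By (3.2) and (3.6), the last equation of (3.8) becomes
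$$h\,\big(\ell(w)+\theta^2\Psi^0(w)\big)=\Psi(w).$$
So the system is nonsingular at $\varepsilon=0$ for every $w\in\mathcal K$.

By compactness, it is nonsingular on $\mathcal K$ for all small $\varepsilon$, and its solution converges uniformly as $\varepsilon\to0$. The unique fixed point $(\varepsilon y_0,h_0)$ therefore tends uniformly to $(0,\Psi/(\ell+\theta^2\Psi^0))$. A sufficiently small $\varepsilon$ proves the claim.

**Claim 6.** (c) implies (b).

Write $\mathcal W=\bigcup\mathcal K_n$ and $E=\bigcup E_n$ as increasing unions of compact sets. The sets $\mathcal N_n=\{\nu_w:w\in E_n\}$ are compact. For $\nu\in\mathcal P$, let $\Gamma(\nu)$ be the number of $n$ with $\nu\notin\mathcal N_n$. Since $E$ is a union of equivalence classes, Claim 3 shows that
$$\Gamma(\nu_w)<\infty\iff w\in E.$$
The indicator of an open subset of $\mathcal P$ is the sum of a series of nonnegative continuous functions. Hence $\Gamma=\sum_nG_n^2$ with continuous $G_n\ge0$.

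Apply Claim 5 to $\mathcal K_n$, $G_n$ and $\eta=2^{-n}$. This gives affine subspaces $C_i^n$ of finite-dimensional spaces $H_n$, with K-mappings $K_w^{(n)}$. In $\bigoplus_nH_n\cong\ell^2$, put
$$C_i=\{(x^n):x^n\in C_i^n\text{ for all }n\}.$$
These are closed affine subspaces. They are nonempty because $\mathrm{dist}(0,C_i^n)\le2^{-n}$, and their projections act coordinatewise.

Thus $w$ is solvable if and only if the numbers $d_n=\mathrm{dist}(0,\mathrm{Fix}(K_w^{(n)}))$ are square summable. Each $d_n$ is finite by Lemma 2.7, and $|d_n-G_n(\nu_w)|\le2^{-n}$ for large $n$. So $w$ is solvable exactly when $\Gamma(\nu_w)<\infty$, that is, when $w\in E$. □

We now allow orders that are not periodic.

**Theorem 3.2.** *Let $m\ge3$ and let $E\subseteq\mathcal R$. For unrelaxed projections, the following are equivalent:*

(a) *$E$ is the set of stable recurrent sequences for some nonempty closed convex subsets $C_1,\dots,C_m$ of a Hilbert space;*

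(b) *the same holds for some such subsets of $\mathbb R^3$;*

(c) *$E=\mathcal R\cap\bigcup_{n\ge1}X_n$ for some subshifts $X_n$.*

*Proof.* Clearly (b) implies (a). We proceed in three claims.

**Claim 1.** (a) implies (c).

The set
$$X_n=\{\omega:\|P_{\omega_l}\cdots P_{\omega_k}0\|\le n\text{ for all }k\le l\}$$
is a subshift of stable sequences. Conversely, if $\omega$ has an orbit bounded by $R$, then nonexpansiveness gives $\|P_{\omega_l}\cdots P_{\omega_k}0\|\le\|x_{l+1}\|+\|x_k\|\le2R$. So $\omega$ lies in some $X_n$.

**Claim 2.** There are disjoint closed unit discs $B_i\subset\mathbb R^2$, with projections $\Pi_i$, such that for each $a\in\Sigma$ the sets $\Pi_{a_0}\cdots\Pi_{a_{k-1}}(B_{a_k})$ decrease to a point $y(a)\in\partial B_{a_0}$, and the map $y$ is continuous and injective.

For distinct points $z_1,\dots,z_m$, let $u_{lk}$ be the unit vector from $z_l$ to $z_k$. Choose the points with no three collinear and with
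$$\langle u_{lk}+u_{lk'},u_{li}\rangle\ne0\qquad(i,k,k'\ne l). \tag{3.9}$$
This holds generically. Indeed, each expression is real-analytic on the connected space of configurations, and is close to $2$ when $z_l$ is far from the other points.

Let $B_i$ have centre $c_i=Lz_i$, with $L$ large. For $l\ne i$, the map $\Pi_i$ is $\frac12$-Lipschitz on $B_l$ and maps it into $\partial B_i$. Hence $y$ is well defined and continuous, and
$$y(a)=\Pi_{a_0}y(\sigma a),\qquad y(a)-c_{a_0}=u_{a_0a_1}+O(1/L)$$
uniformly in $a$.

Suppose that $y(a)=y(a')$. Then $a_0=a_0'=:i$ and, for large $L$, $a_1=a_1'=:l$. The points $y(\sigma a)$ and $y(\sigma a')$ of $\partial B_l$ lie on one ray from $c_i$, whose direction is $-u_{li}+O(1/L)$. If they were distinct, the sum of $y(\sigma a)-c_l$ and $y(\sigma a')-c_l$ would be orthogonal to this ray. For large $L$ this contradicts (3.9). Thus $y(\sigma a)=y(\sigma a')$, and $a=a'$ by induction.

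**Claim 3.** (c) implies (b).

We may assume that the $X_n$ increase. Let $Y_n$ be the closed set of $a\in\Sigma$ such that, for every $k$, some element of $X_n$ begins with $a_k,\dots,a_1,a_0$. The sets
$$D_{i,n}=(y(Y_n)\cap B_i)\cup\{p\in\mathbb R^2:\|p-c_i\|\le1-1/n\}$$
are compact and increase with $n$. Let $C_i$ be the closed convex hull of $\bigcup_nD_{i,n}\times[n,\infty)$. It is invariant under upward translations, and its shadow on $\mathbb R^2$ is a dense subset of $B_i$. Moreover,
$$p\in\partial B_i,\quad(p,h)\in C_i,\quad h<n\quad\Longrightarrow\quad p\in y(Y_n). \tag{3.10}$$
To see this, suppose that $p\notin y(Y_n)$. The function $\varphi(p')=\langle p-c_i,p-p'\rangle$ is nonnegative on $B_i$ and is at least some $\delta>0$ on $D_{i,n}$. So $h'+n\varphi(p')/\delta\ge n$ on every $D_{i,k}\times[k,\infty)$, and hence on $C_i$. At $(p,h)$ this gives $h\ge n$.

Let $\omega\in\mathcal R$, with $\sigma^{k_r}\omega\to\omega$. After passing to a subsequence, we can extend $\omega$ to $\mathbb Z$ by $\omega_j=\lim_r\omega_{k_r+j}$. Put $a^j=(\omega_{j-1},\omega_{j-2},\dots)$. Every finite block of the extension occurs in the original sequence, and $X_n$ is a subshift. Therefore
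$$\omega\in X_n\iff a^j\in Y_n\text{ for all }j\in\mathbb Z. \tag{3.11}$$

Suppose that $\omega\in X_n$. The projection of $(y(a^j),n)$ onto $B_{\omega_j}\times\mathbb R$ is $(y(a^{j+1}),n)$. This point belongs to the smaller set $C_{\omega_j}$, so it is also the projection onto $C_{\omega_j}$. These points form a bounded orbit, and $\omega$ is stable.

Conversely, let $(x_k)$ be a bounded orbit for $\omega$. Upward invariance implies that no $P_i$ decreases the third coordinate, so this coordinate tends to a limit $h$. Along a further subsequence, $x_{k_r+j}\to(p_j,h)$ for every $j\in\mathbb Z$, and $(p_{j+1},h)=P_{\omega_j}(p_j,h)$.

These displacements are horizontal. Hence $\langle p_j-p_{j+1},p'-p_{j+1}\rangle\le0$ for all $p'$ in the shadow of $C_{\omega_j}$, and so for all $p'\in B_{\omega_j}$. Thus $p_{j+1}=\Pi_{\omega_j}p_j$ for all $j\in\mathbb Z$, and Claim 2 gives $p_j=y(a^j)$.

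Choose $n>h$. By (3.10) and the injectivity of $y$, all $a^j$ lie in $Y_n$. By (3.11), $\omega\in X_n$. □

We turn to the consequences. Call the index word of a schedule *primitive* if it is not a power of a shorter word.

**Corollary 3.3.** *Let $\mathcal U$ be any set of primitive words that is invariant under cyclic rotation. There are closed affine subspaces $C_1,\dots,C_m$ of $\ell^2$ such that, for every primitive word $i_1\dots i_N$ and every $x$, the sequence $(P_{i_N}\cdots P_{i_1})^nx$ converges strongly if the word belongs to $\mathcal U$, and tends to infinity in norm otherwise.*

*Proof.* Two primitive unrelaxed schedules are equivalent only if they differ by a rotation. There are countably many of them, and each equivalence class is $\sigma$-compact. Apply Theorem 3.1 to the union of the classes given by $\mathcal U$, and then Lemma 2.5(iv). □

The rotations of the words $(12)^n3$ with $n$ prime give the example in the Introduction. In finite dimensions all schedules converge for affine subspaces, but their limits can be placed almost at will.

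**Corollary 3.4.** *Let $w_1,\dots,w_r\in\mathcal W$ be pairwise inequivalent, let $z_1,\dots,z_r\in\mathbb R^d$, and let $\eta>0$. There are affine subspaces $C_i$ of a finite-dimensional space $Y\oplus\mathbb R^d$, each at distance at most $\eta$ from $0$, such that for each $k$ all orbits of $K_{w_k}$ converge to one point within $\eta$ of $(0,z_k)$.*

*Proof.* By Claim 3 of Theorem 3.1, the measures $\nu_{w_k}$ are distinct. For each of the $d$ coordinates, choose a continuous $G$ taking the prescribed values at these measures. Apply Claim 5 with $\eta/d$, form the product, and use Lemma 2.5(iv). □

**Corollary 3.5.** *Under the conditions on $f$, $D$, $\gamma$, $\alpha_n$, $\beta_n$ stated after (1.2), the method (1.2) with $K=K_w$ converges strongly if $w$ is solvable, and is unbounded otherwise. Hence its possible sets of convergent admissible schedules are exactly those in Theorem 3.1(c), even for affine subspaces of $\ell^2$.*

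*Proof.* If $w$ is solvable, apply [9, Theorem 3.1] to the single mapping $K_w$ with weight $1$. Conversely, let $\{x_n\}$ be bounded and write $x_{n+1}=\beta_nx_n+(1-\beta_n)l_n$. Then $l_n-K_wx_n\to0$, so Lemma 2.6 applies and gives $x_n-K_wx_n\to0$. By Lemma 2.5(i), $w$ is solvable. □

Neither the plane nor affine subspaces would suffice in Theorem 3.2.

**Proposition 3.6.** (i) *For fixed $m$, closed convex sets in $\mathbb R^2$ give only finitely many different sets of stable periodic sequences.*

(ii) *If the $C_i$ are closed affine subspaces and the periodic sequence with period $u=12\dots m$ is stable, then some recurrent nonperiodic sequence is stable.*

*Proof.* (i) By Lemma 2.5(ii), it suffices to consider solvability of the unrelaxed schedules that use exactly a given set $J$ of indices.

Suppose that one such $w$ is not solvable. The solutions of $x_t=(1-t)K_wx_t$ then tend to infinity as $t\downarrow0$. As $r\to\infty$, the projection onto $C_i/r$ converges locally uniformly to the projection onto the recession cone of $C_i$. So a cluster point $e$ of $x_t/\|x_t\|$ is fixed by the corresponding product of projections onto these cones. By Lemma 2.5(iii), $e$ is a recession direction of every $C_i$ with $i\in J$.

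No $P_i$ with $i\in J$ decreases $\langle\cdot,e\rangle$, so this height is constant on every cycle. Let $I_i$ be the shadow of $C_i$ on the line $e^\perp$. A cycle gives a periodic sequence with $t_j=P_{\overline{I_{i_j}}}t_{j-1}\in I_{i_j}$. Conversely, such a sequence lifts to a cycle at any sufficiently large height. This criterion is invariant under increasing homeomorphisms of the line, and $m$ intervals have only finitely many configurations up to such maps.

(ii) Let $z$ be a fixed point of $K=P_m\cdots P_1$, and let $M$ be the intersection of the direction spaces. All $P_i$ preserve $z+M^\perp$, and $K^nx\to z$ there by Lemma 2.5(iii) and (iv).

Define words $W_0=1m$ and $W_{k+1}=W_ku^{n_k}W_k$, read from left to right. Choose $n_k>k$ so that applying $W_ku^{n_k}$ moves $z$ by at most $2^{-k}$. The orbit of $z$ along the last part of $W_{k+1}$ then stays within $2^{-k}$ of its orbit along the first part.

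In particular, the images of $z$ under the $W_k$ are bounded. Along the middle parts, the orbit therefore stays within a constant $c$ of $z$. The largest distance $R_k$ from $z$ along $W_k$ satisfies $R_{k+1}\le\max\{c,R_k+2^{-k}\}$, and so is bounded.

The limit of the words $W_k$ is thus stable, and it is recurrent by construction. It is not periodic, since it contains both $1m$ and arbitrarily long powers of $u$. □

**Remark 3.7.** Assumption 2.2 cannot be omitted from Theorem 3.1. For affine subspaces, the mappings $P_1((1-\lambda)I+\lambda P_2)P_1$ commute with one another. Hence the schedule
$$((1,1),(2,\lambda),(1,1),(2,\mu),(1,1),(3,1))$$
has the same K-mapping after $\lambda$ and $\mu$ are interchanged, although the two schedules are inequivalent when $\lambda\ne\mu$. We do not classify nonadmissible schedules, weights above $1$, or nonrecurrent orders.
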